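\documentclass[a4paper,10pt]{article}

\usepackage[american]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{a4wide}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Analysis of Two-Phase Dynamic Scheduling for the Outer
  Product on Heterogeneous Platforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A dynamic scheduler balances the load without knowing the speeds of
  the processors, at the price of replicating data. For the outer
  product, Beaumont and Marchal estimated this price for a randomized
  strategy with two phases. They used a continuous model, assumed that
  the remaining tasks are uniformly spread, and ignored the reuse of
  data sent in the second phase. In this paper, we derive their
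  estimate, with two misprints corrected, in a few lines under the
  same assumptions and for all values of the parameters. We then give
  a short counting proof for the discrete random process, with the
  same measure of cost but without any uniformity assumption, when the
  platform and the fraction of tasks left to the second phase are
  fixed and the size of the vectors tends to infinity. Under the same
  conditions, this proof also applies to matrix multiplication.
\end{abstract}

\section{Introduction}

On a heterogeneous platform, a convenient way to balance the load is
to let each processor ask for work when it becomes idle. When many
tasks share their inputs, the answers to these requests determine how
much data is replicated. The outer product of two vectors is the basic
example: its $N^2$ independent tasks use only $2N$ blocks of data.

For this kernel, Beaumont and Marchal~\cite{BM} proposed the strategy
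\textsc{DynamicOuter2Phases}. It first sends random blocks to the
processors, which compute whatever they can with them. When only a
fraction $e^{-\beta}$ of the tasks is left, it hands these out one by
one. The main theorem of~\cite{BM} is a first-order estimate of the
resulting communication volume. It is obtained in a continuous model,
by solving a differential equation for the density of the remaining
tasks and a second one for the tasks lost to other processors, and
then fitting a quadratic expression so that all processors switch at
nearly the same time. Convergence of the random process to this model
is left unproved.

Our aim is to reach this estimate more directly, through a single
quantity: the fraction $q_k$ of the tasks for which processor $P_k$
lacks some input. If $r_k$ is the relative speed of $P_k$, then
$q_k=e^{-\beta r_k}$ at the switch, and the costs of both phases can
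be read from this identity. In the model of~\cite{BM}, it takes three
lines, for all values of the parameters. The argument is also simple
enough to be carried out on the random process itself, for a fixed
platform, a fixed $\beta$ and $N\to\infty$. The one additional
ingredient is that the fraction of remaining tasks is close to
$\prod_k q_k$, however the requests are interleaved. As in~\cite{BM},
the cost that we compute ignores the reuse of blocks sent in the
second phase, so that it is an upper bound if these blocks are kept.

We treat the outer product in Section~\ref{outer}, and carry the proof
over to matrix multiplication in Section~\ref{matrix}.

\section{Related work}

Two lines of work are relevant here, one on the schedulers and one on
the tools used to analyze them.

\subsection{Static and dynamic allocation}

When speeds are known, the outer product can be allocated by cutting a
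square into rectangles of prescribed areas~\cite{BBRR}. Runtime systems
such as StarPU~\cite{starpu} decide during the execution instead, and
Eyraud-Dubois and Lambert~\cite{EL} combine both approaches for matrix
multiplication. The closest work to ours is~\cite{BM}, and we know of
no other derivation of its estimate. The strategy, the continuous
model and the cost of a task in the second phase all come from that
paper. The relation $q_k=u^{r_k}$ below is equivalent to its Lemma~2;
we obtain it by a shorter route and use it without approximation.

\subsection{Limits of random processes}

The usual way to justify a continuous model is to estimate the drift
of the process and to apply a general convergence
theorem~\cite{Kurtz,Wormald}. Here the drift depends on where the
remaining tasks lie, and not only on their number. We avoid it with
two standard devices: random permutations are generated by sorting
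uniform labels, and these labels obey a uniform law of large numbers
of Glivenko--Cantelli type~\cite{VC}, whose proof we recall.

The exponent $r_k$ has a classical counterpart in the theory of
competing risks, where the time and the cause of a failure are
independent exactly when the hazard rates of the causes are
proportional (see Kochar and Proschan~\cite{KP}). In our setting,
processors compete for a task, and $P_k$ wins a share $r_k$ at all
times. This analogy guides the proofs, which use no result from that
theory.

\section{The two-phase strategy for the outer product}
\label{outer}

\subsection{Problem definition}

Two vectors are split into blocks $a_1,\dots,a_N$ and $b_1,\dots,b_N$,
which are initially held by a master. Task $T_{i,j}$ computes
$a_ib_j^t$. For $1\le k\le p$, processor $P_k$ performs $s_k>0$ tasks
per time unit, and its relative speed is $r_k=s_k/\sum_\ell s_\ell$.
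As in~\cite{BM}, communications are overlapped with computations and
cause no delay. A processor requests work at time $0$ and whenever it
has no task left, hence immediately if its last request brought no
task. Simultaneous requests are served by increasing index.
Communication volumes are counted in blocks and normalized by the
lower bound used in~\cite{BM},
$$LB=2N\sum_k\sqrt{r_k}.$$

We say that $P_k$ \emph{covers} $T_{i,j}$ if it holds both $a_i$ and
$b_j$. A task is \emph{remaining} if it has not been allocated, and
$u$ denotes the current fraction of remaining tasks.

\subsection{The strategy and its cost}
\label{strategy}

Algorithm~\ref{algo} describes the strategy, for a parameter
$\beta>0$. During Phase~1, a task is remaining if and only if no
processor covers it.

\begin{algorithm}[htbp]
  \DontPrintSemicolon
  \While{$u>e^{-\beta}$ \textnormal{(Phase 1)}}{
    Take the next request, from $P_k$ say\;
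    Send $P_k$ one block of $a$ and one of $b$, drawn independently
    and uniformly among those it lacks\;
    Give $P_k$ every remaining task that it covers\;
  }
  \While{$u>0$ \textnormal{(Phase 2)}}{
    Take the next request, from $P_k$ say\;
    Give $P_k$ a uniformly random remaining task, with the missing
    inputs\;
  }
  \caption{The \textsc{DynamicOuter2Phases} strategy of~\cite{BM}.}
  \label{algo}
\end{algorithm}

Let $V_1$ be the number of blocks sent in Phase~1. We charge each task
of Phase~2 for the inputs that its processor lacked \emph{at the
  switch}, and call $V_2$ the total charge. This is the quantity
evaluated in~\cite[Lemma~5]{BM}. The estimate to be proved is that, at
first order in the relative speeds, the expectation of $(V_1+V_2)/LB$
is
\begin{equation}
  \label{target}
  \sqrt\beta-\frac{\beta^{3/2}\sum_k r_k^{3/2}}{4\sum_k r_k^{1/2}}
  +e^{-\beta}N\,\frac{1-\sqrt\beta\sum_k r_k^{3/2}}{\sum_k r_k^{1/2}}.
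\end{equation}
This is Theorem~6 of~\cite{BM}, up to two misprints that we discuss in
Section~\ref{comparison}. We will in fact compute both volumes in
closed form, in terms of
$$x_k=\sqrt{1-e^{-\beta r_k}}.$$

\subsection{Analysis of the continuous model}
\label{continuous}

The \emph{continuous model} of~\cite{BM} consists of two assumptions.
First, blocks and tasks are treated as continuous quantities equal to
their expectations, and $P_k$ receives a share $r_k$ of the tasks at
all times. Second, throughout Phase~1 and for each $k$, the remaining
tasks are uniformly spread over the tasks that $P_k$ does not cover.

\begin{lemma}
  \label{lemmodel}
  In the continuous model, $V_1=2N\sum_k x_k$ and
  $V_2=2e^{-\beta}N^2\sum_k r_k/(1+x_k)$.
\end{lemma}

\begin{proof}
  Let $q_k$ be the fraction of tasks that $P_k$ does not cover. Among
  these, the remaining tasks have density $u/q_k$. The work that $P_k$
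  obtains by covering new tasks is its share of the total, so that
  $(u/q_k)\,dq_k=r_k\,du$. Since $q_k=u=1$ initially,
  $$q_k=u^{r_k}.$$
  At the switch, $q_k=e^{-\beta r_k}=1-x_k^2$. Thus $P_k$ holds a
  fraction $x_k$ of each vector, which gives $V_1$. It lacks $a_i$ for
  a proportion $(1-x_k)/(1-x_k^2)=1/(1+x_k)$ of the remaining tasks
  $T_{i,j}$, and similarly for $b_j$. It receives $r_ke^{-\beta}N^2$
  of these tasks at random, which gives $V_2$.
\end{proof}

Under the assumptions of~\cite{BM}, only a Taylor expansion now
separates us from~\eqref{target}, and the reader who accepts them may
go directly to Theorem~\ref{main}.

\subsection{Analysis of the random process}
\label{discrete}

We now drop both assumptions. The platform and $\beta$ are fixed, and
$N\to\infty$.

A request allocates at most $2N$ tasks, and no processor is idle while
tasks remain. At any time $t$ up to the last allocation, $P_k$ has
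therefore been given between $s_kt$ and $s_kt+2N$ tasks. Taking
differences, we see that
\begin{equation}
  \label{share}
  \text{if consecutive requests allocate $W$ tasks in all, then $P_k$
    gets $r_kW+o(N^2)$ of them.}
\end{equation}

We make the random choices of Phase~1 in advance. Let
$X_1,Y_1,X_2,Y_2,\dots$ be independent uniform points of $[0,1]^p$,
called \emph{labels}. Processor $P_k$ receives the blocks $a_i$ by
increasing $k$th coordinate $X_{i,k}$, and the blocks $b_j$ by
increasing $Y_{j,k}$. These $2p$ orders are independent and uniform,
as Algorithm~\ref{algo} requires. Let $\xi_k$ and $\eta_k$ be the
$k$th coordinates for the last two blocks received by $P_k$ (initially
$0$). Then $P_k$ holds $a_i$ if and only if $X_{i,k}\le\xi_k$, and
$b_j$ if and only if $Y_{j,k}\le\eta_k$. In this section, we set
$$q_k=1-\xi_k\eta_k.$$

\begin{lemma}
  \label{lemcount}
  Almost surely, the following estimates hold for every $k$, uniformly
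  over Phase~1, its end included.
  \begin{enumerate}[(i)]
  \item $u=\prod_\ell q_\ell+o(1)$.
  \item Uniformly in $\xi\in[\xi_k,1]$ and $\eta\in[\eta_k,1]$, the
    proportion of the remaining tasks $T_{i,j}$ such that
    $X_{i,k}>\xi$ or $Y_{j,k}>\eta$ is $(1-\xi\eta)/q_k+o(1)$.
  \item $\xi_k$, $\eta_k$ and the fraction of each vector held by
    $P_k$ are all $\sqrt{1-q_k}+o(1)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  A \emph{box} is a product of $p$ subintervals of $[0,1]$. Let
  $\varepsilon_N$ be the supremum, over all boxes, of the gap between
  the volume of the box and the proportion of $X_1,\dots,X_N$, or of
  $Y_1,\dots,Y_N$, that it contains. Almost surely,
  $\varepsilon_N\to0$. Indeed, for every $M$, the strong law of large
  numbers applies to each cell of the grid of mesh $1/M$, and any box
  lies between two unions of cells whose volumes differ by at most
  $2p/M$.

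  Fix the labels, take \emph{arbitrary} thresholds
  $\xi_\ell,\eta_\ell\in[0,1]$, and consider the following condition
  on two points $v,w\in[0,1]^p$:
  \begin{equation}
    \label{cond}
    \text{for every $\ell$,}\qquad v_\ell>\xi_\ell\ \text{ or }\
    w_\ell>\eta_\ell .
  \end{equation}
  For independent uniform points, it has probability
  $\prod_\ell(1-\xi_\ell\eta_\ell)$. When either point is given, it
  says that the other lies in a box. Hence this probability changes by
  at most $\varepsilon_N$ if we draw $v$ among $X_1,\dots,X_N$
  instead, and again by at most $\varepsilon_N$ if we then draw $w$
  among $Y_1,\dots,Y_N$. The fraction of pairs $(X_i,Y_j)$ that
  satisfy~\eqref{cond} is thus within $2\varepsilon_N$ of
  $\prod_\ell(1-\xi_\ell\eta_\ell)$.

  This holds for all thresholds at once, including those that depend
  on the labels. The current thresholds give (i). Replacing
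  $(\xi_k,\eta_k)$ by $(\xi,\eta)$ shows that the tasks in (ii) form a
  fraction $(1-\xi\eta)\prod_{\ell\ne k}q_\ell+o(1)$ of all tasks, and
  (ii) follows on dividing by $u$, which is at least $e^{-\beta}-2/N$.
  Finally, $P_k$ holds the same fraction of both vectors, and this
  fraction is within $\varepsilon_N$ of $\xi_k$ and of $\eta_k$, which
  gives (iii).
\end{proof}

Each phase is now handled by one application of (ii).

\begin{lemma}
  \label{lemP1}
  Almost surely, the value of $q_k$ at the switch tends to
  $e^{-\beta r_k}$. Moreover, $\E V_1=2N\left(\sum_kx_k+o(1)\right)$.
\end{lemma}

\begin{proof}
  Fix an integer $m\ge1$, let $\rho=e^{-\beta/m}$, and cut Phase~1
  into $m$ rounds, the $h$th of which ends as soon as $u\le\rho^h$. At
  that moment, $u=\rho^h+O(1/N)$. By~\eqref{share}, $P_k$ obtains in
  each round a proportion $r_k(1-\rho)+o(1)$ of the tasks that
  remained at its start. It covers all the tasks so obtained when the
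  round ends. We apply Lemma~\ref{lemcount}(ii) at the start of the
  round, taking for $(\xi,\eta)$ the thresholds of $P_k$ at its end,
  and get
  $$\frac{q_k^{\mathrm{end}}}{q_k^{\mathrm{start}}}\le
  1-r_k(1-\rho)+o(1).$$
  Multiplying over the rounds yields
  $\limsup_N q_k\le\left(1-r_k(1-e^{-\beta/m})\right)^m$ at the
  switch. Letting $m\to\infty$, we obtain
  $\limsup_N q_k\le e^{-\beta r_k}$.

  The product of these $p$ upper bounds is $e^{-\beta}$, which by
  Lemma~\ref{lemcount}(i) is the limit of $\prod_kq_k$. Each $q_k$
  must therefore converge to its upper bound. By
  Lemma~\ref{lemcount}(iii), $V_1/(2N)\to\sum_kx_k$ almost surely, and
  also in expectation since $V_1/(2N)\le p$.
\end{proof}

\begin{lemma}
  \label{lemP2}
  $\E V_2=2e^{-\beta}N^2\left(\sum_k r_k/(1+x_k)+o(1)\right)$.
\end{lemma}

\begin{proof}
  Condition on the labels. The order of the requests in Phase~2 is
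  then determined, since all tasks have the same size. Each task given
  to $P_k$ is thus uniform among those remaining at the switch, and
  by~\eqref{share}, $P_k$ gets $(r_ke^{-\beta}+o(1))N^2$ tasks. By
  Lemma~\ref{lemcount}(ii) with $(\xi,\eta)=(\xi_k,1)$, each of them
  is charged for its block of $a$ with probability
  $$\frac{1-\xi_k}{q_k}+o(1)=\frac{1-x_k}{1-x_k^2}+o(1)
  =\frac1{1+x_k}+o(1),$$
  where we used Lemmas~\ref{lemcount}(iii) and~\ref{lemP1}. The same
  holds for $b$. We sum over the tasks, and remove the conditioning by
  bounded convergence, since $V_2/N^2\le2$.
\end{proof}

\begin{theorem}
  \label{main}
  Suppose that the switch occurs when $e^{-\beta}N^2$ tasks remain.
  Let $V_1$ and $V_2$ be as in Section~\ref{strategy}, and let
  $\delta=\beta\max_kr_k$. Then, with absolute constants in the
  $O(\cdot)$ terms,
  \begin{align*}
    \frac{\E V_1}{LB}&=\sqrt\beta
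    -\frac{\beta^{3/2}\sum_k r_k^{3/2}}{4\sum_k r_k^{1/2}}
    +O\bigl(\sqrt\beta\,\delta^2\bigr)+o(1),\\
    \frac{\E V_2}{LB}&=e^{-\beta}N\,
    \frac{1-\sqrt\beta\sum_k r_k^{3/2}+O(\delta)+o(1)}{\sum_k r_k^{1/2}}.
  \end{align*}
  These estimates hold
  \begin{enumerate}[(a)]
  \item in the continuous model, without the $o(1)$ terms, for every
    platform, every $\beta$ and every $N$;
  \item for the random process, for every fixed platform and fixed
    $\beta$, as $N\to\infty$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  For $z>0$ and $x=\sqrt{1-e^{-z}}$, we have
  $$x=\sqrt z\,\bigl(1-z/4+O(z^2)\bigr)\qquad\text{and}\qquad
  \frac1{1+x}=1-\sqrt z+O(z),$$
  by Taylor's formula if $z\le1$ and trivially otherwise. Substitute
  these with $z=\beta r_k$ in Lemma~\ref{lemmodel} for (a), or in
  Lemmas~\ref{lemP1} and~\ref{lemP2} for (b), and divide by $LB$.
\end{proof}

\subsection{Comparison with the original statement}
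\label{comparison}

The main terms of Theorem~\ref{main} add up to~\eqref{target}. The
formula printed in~\cite[Theorem~6]{BM} differs from~\eqref{target} in
two places. It has $N^2$ instead of $N$, although Lemma~5 of that
paper, from which it is deduced, has $N$. Its second term has a plus
sign, although the proof of Lemma~4 there sums the quantities
$\sqrt{\beta r_k}(1-\beta r_k/4)$. Theorem~\ref{main} shows that both
corrections are needed for an equality. When $\delta\le1$, we have
$\sqrt\beta\sum_kr_k^{3/2}\le1$, so that the printed formula is at
least~\eqref{target} and follows as a first-order upper bound.

If processors keep the blocks received in Phase~2, the schedule is
unchanged and the volume actually sent is at most $V_1+V_2$. The
estimate then becomes an upper bound, which is the form taken by
Lemmas~4 and~5 of~\cite{BM}. It cannot be an equality in general: this
volume never exceeds $2pN$, whereas $V_2$ is of order $N^2$ for a
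fixed $\beta$.

\section{Matrix Multiplication}
\label{matrix}

The product of two matrices of $N\times N$ blocks consists of $N^3$
tasks. Each task has three indices and uses three blocks, one for each
pair of its indices. In Phase~1 of the strategy
\textsc{DynamicMatrix2Phases} of~\cite{BM}, a processor holds the
blocks used by a set $I\times J\times K$ of tasks. Each of its requests
adds a new uniformly random index to each of $I$, $J$ and $K$, and
brings all the remaining tasks of the enlarged set. Phase~2 starts when
at most $e^{-\beta}N^3$ tasks remain, and allocates them at random. We
define $V_1$ and $V_2$ as before.

\begin{theorem}
  Let $y_k=(1-e^{-\beta r_k})^{1/3}$. For a fixed platform and a fixed
  $\beta$, as $N\to\infty$,
  $$\E V_1=3N^2\Bigl(\sum_ky_k^2+o(1)\Bigr),\qquad
  \E V_2=3e^{-\beta}N^3\Bigl(\sum_kr_k\frac{1-y_k^2}{1-y_k^3}+o(1)\Bigr).$$
\end{theorem}

\begin{proof}
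  We use three families of labels, with thresholds
  $\xi_k,\eta_k,\zeta_k$, and set $q_k=1-\xi_k\eta_k\zeta_k$. When two
  points are given, the analogue of~\eqref{cond} still says that the
  third lies in a box. Lemma~\ref{lemcount} thus holds, with three
  replacements instead of two in its proof and a cube root in (iii). A
  request allocates at most $3N^2$ tasks, so that~\eqref{share} holds
  with error $o(N^3)$. The proof of Lemma~\ref{lemP1} then gives
  $q_k\to e^{-\beta r_k}$ at the switch. Hence all three thresholds
  tend to $y_k$, and $P_k$ holds $(y_k^2+o(1))N^2$ blocks of each
  matrix. Raising one threshold to $1$ in (ii) shows that $P_k$ lacks
  the block given by the other two indices for a proportion
  $(1-y_k^2)/(1-y_k^3)+o(1)$ of the remaining tasks. We conclude as in
  Lemma~\ref{lemP2}.
\end{proof}

\section{Conclusion and perspectives}

The estimate of Beaumont and Marchal reduces to the identity
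$q_k=e^{-\beta r_k}$. In their continuous model, this identity is
immediate. For the random process with a fixed platform and a fixed
$\beta$, it holds in the limit as a consequence of load balancing and
of the law of large numbers, and their uniformity assumption is
replaced by Lemma~\ref{lemcount}.

The value of $\beta$ that minimizes the estimate grows with $N$. When
$\beta$ and $p$ vary with $N$, our result, like the original one, is a
statement about the continuous model. Analyzing the random process in
that regime would require a version of Lemma~\ref{lemcount} with small
relative error when few tasks remain. It would then be natural to
account for the reuse of blocks in Phase~2 as well.

\end{document}
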